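# Approximation Limits for Minimum Edge Count under Vertex Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Edge Count asks which vertices of a computational graph to eliminate so that the fewest edges remain. Crane et al. proved that it is APX-hard and asked whether it has a constant-factor approximation. Assuming P ≠ NP, we show that it does not. For every $\varepsilon>0$, no polynomial-time algorithm achieves ratio $n^{1/4-\varepsilon}$ on $n$-vertex graphs of depth five, or ratio $n^{1/5-\varepsilon}$ on graphs whose in- and out-degrees are at most two.

Under the same assumption we prove two tight bounds. For every fixed $k\ge 2$, the best polynomial-time ratio on graphs with $k$ sources is exactly $k$, and it is attained by eliminating every internal vertex. The dual problem, Maximum Edge Reduction, admits no finite ratio: it is NP-hard to distinguish $m$-edge graphs in which no edge can be saved from those that can be reduced to $m^{4/5+\varepsilon}$ edges.

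We also approximate Minimum Edge Count within $O(n^{4/5})$, and within $O(\sqrt n)$ at any fixed depth. The exact exponent of $n$ remains open.

## 1 Introduction.

Algorithmic differentiation (AD) represents the Jacobian of a function by a directed acyclic graph (DAG) $D=(V=S\uplus I\uplus T,E)$ whose edges carry local partial derivatives [3]. The sources $S$ are the inputs, the sinks $T$ are the outputs, and the vertices of $I$ are called internal. To *eliminate* an internal vertex, we delete it and join each of its in-neighbors to each of its out-neighbors, merging parallel edges. Once the weights are updated by the chain rule, the new graph represents the same Jacobian.

*Total elimination*, which removes all of $I$, leaves one edge for each structurally nonzero entry of the Jacobian. A partially eliminated graph may be much smaller than both this graph and $D$, a phenomenon that Griewank [7] called *scarcity*. A Jacobian–vector product takes one multiplication per edge, so it is useful to find the smallest such graph.

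> **Minimum Edge Count**
> *Input:* A DAG $D=(S\uplus I\uplus T,E)$.
> *Problem:* Eliminate any number of internal vertices so that as few edges as possible remain.

**Maximum Edge Reduction** has the same feasible solutions and maximizes the number of edges saved.

Algorithmic work on Minimum Edge Count includes optimality-preserving eliminations [10] and randomized search [9]. Its complexity appeared in a list of open problems [1] and was settled by Bentert et al. [4], who proved NP-completeness.

The closest work to ours is by Crane et al. [5], who gave the first approximation lower bounds. They proved that both problems are APX-hard, even with in-degree at most 6 and out-degree at most 9. They also proved that, for some $c>0$, Maximum Edge Reduction has no polynomial-time $n^c$-approximation unless NP ⊆ BPP. We know of no stronger bounds. In their experiments, most heuristics for Minimum Edge Count stayed within a factor of three of the optimum. They left open whether a constant ratio can be guaranteed, and whether linear programs can be rounded well when degrees are bounded. For Minimum Edge Count, we show that both answers are negative unless P = NP.

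In Section 2 we give upper bounds. Total elimination is a $\min\{|S|,|T|\}$-approximation, and a flow computation gives a ratio sublinear in $n$. In Section 3 we prove polynomial lower bounds. The reductions of [4, 5] save one edge for each vertex of an independent set. In our reduction from 3-SAT, satisfiability changes the exponent of the optimum, and the PCP theorem is not needed. In Section 4 we show that the ratio of total elimination cannot be improved for any fixed number of sources unless P = NP. In Section 5 we show that it is NP-hard to decide whether even one edge can be saved. All remaining proofs are in Appendix A.

## 2 Total Elimination and Flow-Based Algorithms.

Throughout, DAGs have no isolated vertices, and $S$ and $T$ are exactly the vertices of in-degree zero and out-degree zero. We write $n=|V|$ and $m=|E|$. Paths are directed, and the *depth* of a DAG is the largest number of edges on a path.

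We describe a solution by the vertices that survive. A *keep set* is a set $K$ with $S\cup T\subseteq K\subseteq V$. A *$K$-path* is a path with at least one edge that meets $K$ in exactly its two ends. Let $E_D(K)$ be the set of ordered pairs joined by a $K$-path.

**Lemma 2.1** ([4, Proposition 1]; [5, Observation 2.5]). *Eliminating $V\setminus K$ in any order produces the DAG $(K,E_D(K))$.*

We set $\operatorname{cost}_D(K)=|E_D(K)|$ and write $\operatorname{OPT}(D)$ for the minimum cost of a keep set. Each vertex of $K\setminus S$ ends a $K$-path, and each vertex of $K\setminus T$ starts one. Hence

$$\operatorname{cost}_D(K)\ \ge\ \max\{|K\setminus S|,\,|K\setminus T|\}\ \ge\ \max\{|S|,|T|\}.\tag{2.1}$$

Total elimination leaves at most $|S||T|$ edges, which gives the following.

**Observation 2.2.** *Total elimination is a $\min\{|S|,|T|\}$-approximation for Minimum Edge Count.*

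When there are many sources and sinks, we can do better by keeping bottleneck vertices. The next lemma finds them.

**Lemma 2.3.** *Given $D$ and an integer $\gamma\ge1$, one can find in polynomial time sets $C,R\subseteq V$ such that:*

1. *$|C|\le n/\gamma$;*
2. *$R\cup C$ contains $S$ and every out-neighbor of every vertex of $R$;*
3. *there are paths $A_v$ from $S$ to $v$, one for each $v\in R$ and possibly without edges, such that no vertex lies on more than $\gamma$ of them.*

The paths $A_v$ let us charge the edges of our solution to the edges of an optimal one.

**Theorem 2.4.** *Minimum Edge Count has a polynomial-time $O(n^{4/5})$-approximation. For every fixed $L$, it has a polynomial-time $O(\sqrt n)$-approximation on DAGs of depth at most $L$.*

Thus the $\Omega(n)$ integrality gap of [5, Proposition 2.7] is not matched by any NP-hardness result unless P = NP.

## 3 Approximation Lower Bounds.

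We first encode a formula in a small labeled DAG, which we call the template. We then replace each template vertex by a class of vertices whose size is determined by its label.

### 3.1 The Template.

Call a 3-CNF formula *tripartite* if its variables are partitioned into groups 1, 2 and 3, and every clause has the form $\ell_1\vee\ell_2\vee\ell_3$ with $\ell_i$ a literal of group $i$. Satisfiability remains NP-hard for such formulas. Indeed, take a formula with three literals per clause, make three copies of each variable, and use the $i$th copy in position $i$. Then add the six clauses that forbid the non-constant assignments to the three copies.

**Construction:** Let $\varphi$ be a tripartite formula with at least one clause. We use fifteen *coordinates* $a_i,b_i,c_i,d_i,e_i$, where $i\in\{1,2,3\}$. Each vertex $v$ of the template $H$ has a layer and a *label* $\lambda(v)$, which is a set of coordinates.

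| Created for | Vertex | Label | Layer |
|---|---|---|---|
| the formula | $s_0$ | $e_1$ | 0 |
| | $t_0$ | $a_1,a_2,a_3,b_1$ | 3 |
| each group $i$ | $s_i$ | $a_i,b_i,c_i,d_i$ | 2 |
| | $s_i'$ | $c_i,d_i,e_i$ | 2 |
| | $t_i$ | $e_i$ | 5 |
| each variable $x$ of group $i$ | $F_{\neg x}$ | $a_i,b_i,c_i$ | 3 |
| | $F_x$ | $a_i,c_i,d_i$ | 3 |
| | $Y_x$ | $a_i,b_i$ | 4 |
| each clause $j$ | $P_j$ | $a_1,a_3$ | 1 |
| | $U_j$ | $a_1,a_2,a_3$ | 2 |
| | $W_j$ | $a_2,c_2,a_3$ | 2 |

For each variable $x$ of group $i$, add the edges

$$s_i\to F_{\neg x}\to Y_x\to t_i,\qquad s_i'\to F_x\to Y_x .$$

For each clause $j=(\ell_1\vee\ell_2\vee\ell_3)$, add the edges

$$s_0\to P_j\to U_j\to t_0,\quad P_j\to W_j,\quad U_j\to F_{\ell_1},\quad W_j\to F_{\ell_2},\quad W_j\to F_{\ell_3}.$$

The template has seven sources. Every edge advances one layer, and the depth is five. Let $N$ be the number of paths of $H$ with at least one edge. Every non-source has out-degree at most two, so $N=O(|\varphi|)$. Also $|E(H)|\le N$ and $|V(H)|\le 2N$.

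For a path $\Pi$ from $u$ to $v$, define

$$\operatorname{span}(\Pi)=|\lambda(u)\cup\lambda(v)|,\qquad \operatorname{weight}(\Pi)=|\lambda(u)|+|\lambda(v)|-\Big|\bigcap_{y\in\Pi}\lambda(y)\Big|.$$

**Lemma 3.1.**
*(a) If $\varphi$ is satisfiable, then $H$ has a keep set $K$ for which every $K$-path has weight at most 4.*
*(b) If $\varphi$ is unsatisfiable, then for every keep set $K$ of $H$, some $K$-path has span 5.*

Keeping $F_\ell$ represents setting $\ell$ to false. In a clause gadget, the choices $\{U_j\}$, $\{P_j\}$ and $\{P_j,W_j\}$ select the first, second and third literal, respectively, as a true one.

### 3.2 Lifting the Template.

Let $G$ be a DAG and $\Omega$ a finite abelian group. For each vertex $v$ of $G$, let $\pi_v$ be a group homomorphism with domain $\Omega$. The *lift* of $G$ has vertices $v^\omega=(v,\pi_v(\omega))$ and edges $(u^\omega,v^\omega)$, for all $\omega\in\Omega$ and $(u,v)\in E(G)$. It is a union of overlapping copies of $G$, one for each $\omega$. Its sources and sinks are the vertices lying over those of $G$.

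This construction adapts the product databases used to prove lower bounds on join sizes [2, 6]. We combine it with the standard polynomial construction of limited independence [8].

Let $\operatorname{size}(u,v)$ be the number of distinct pairs $(u^\omega,v^\omega)$. For a keep set $K$ of the lift, let $K^\omega=\{v: v^\omega\in K\}$, which is a keep set of $G$. The next bound holds even when $K$ keeps only part of each class.

**Lemma 3.2.** *For every keep set $K$ of a lift $D$ of $G$,*

$$\operatorname{cost}_D(K)\ \ge\ \frac1{|\Omega|}\sum_{\omega\in\Omega}\ \sum_{(u,v)\in E_G(K^\omega)}\operatorname{size}(u,v).$$

Now let $q\ge17$ be prime, and identify the fifteen coordinates with distinct elements of $\mathbb F_q$. Let $\Omega_q$ be the additive group of the $q^5$ polynomials over $\mathbb F_q$ of degree at most four. Let $D_q$ be the lift of $H$ in which $\pi_v(f)$ is the restriction of $f$ to $\lambda(v)$. By interpolation,

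$$\operatorname{size}(u,v)=q^{\min\{5,\ |\lambda(u)\cup\lambda(v)|\}}.$$

In particular, if $u$ and $v$ are the ends of a path of span 5, then the pair $(u^f,v^f)$ determines $f$.

**Lemma 3.3.** *The DAG $D_q$ has depth five and at most $2Nq^4$ vertices. If $\varphi$ is satisfiable, then $\operatorname{OPT}(D_q)\le Nq^4$. Otherwise $\operatorname{OPT}(D_q)\ge q^5$.*

Taking $q$ to be a large power of $N$ gives our first lower bound.

**Theorem 3.4.** *For every fixed $0<\varepsilon<1/4$, Minimum Edge Count is NP-hard to approximate within $n^{1/4-\varepsilon}$, even on DAGs of depth five.*

### 3.3 Bounded Degree.

Replacing a high-degree vertex by binary trees can lower the optimum, because a solution may keep vertices inside the trees. We prevent this by building more copies of the wiring than a cheap solution can touch.

An *embedding* of $G$ in $D$ is an injective vertex map that sends edges to edges, sources to sources, and sinks to sinks.

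**Lemma 3.5.** *Let $\psi_1,\dots,\psi_Q$ be embeddings of $G$ in $D$ that together cover every edge of $D$. One can construct in polynomial time a DAG $D^*$ with $O(Q|E(G)|)$ vertices, in- and out-degrees at most two, and the same sources and sinks as $D$, such that:*

*(a) $\operatorname{OPT}(D^*)\le\operatorname{OPT}(D)$;*

*(b) there are a set $J$ of at least $Q-\operatorname{OPT}(D^*)$ indices and keep sets $K_i$ of $G$, for $i\in J$, with*

$$\operatorname{OPT}(D^*)\ \ge\ \Big|\bigcup_{i\in J}\psi_i\big(E_G(K_i)\big)\Big|.$$

Apply the lemma with $G=D$ and $m+1$ identity maps. Then $\operatorname{OPT}(D^*)\le m$, so $J$ is nonempty, and (b) gives $\operatorname{OPT}(D^*)\ge\operatorname{OPT}(D)$.

**Corollary 3.6.** *Every DAG can be transformed in polynomial time into a DAG with the same sources, sinks and optimum, and with in- and out-degrees at most two.*

Using the $q^5$ copies of $H$ in $D_q$ is more economical, and gives the following exponent.

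**Theorem 3.7.** *For every fixed $0<\varepsilon<1/5$, Minimum Edge Count is NP-hard to approximate within $n^{1/5-\varepsilon}$, even when all in- and out-degrees are at most two.*

## 4 A Tight Bound for Few Sources.

With one source, total elimination is optimal. With $k\ge2$ sources it may lose a factor of $k$, and so may every polynomial-time algorithm unless P = NP.

**Theorem 4.1.** *For every fixed $k\ge2$ and $0<\varepsilon<1$, Minimum Edge Count is NP-hard to approximate within $k-\varepsilon$ on DAGs with exactly $k$ sources, even when all in- and out-degrees are at most two. The same holds for DAGs with exactly $k$ sinks.*

**Construction:** Let $\sigma_1,\dots,\sigma_7$ be the sources of $H$, and let $p=q^4$. For each $i$, fix an injection $\iota_i$ from the vertices of $D_q$ over $\sigma_i$ into $\mathbb Z_p$.

Create a *pool* of $p$ vertices, indexed by $\mathbb Z_p$. Add $k$ sources, each with an edge to every pool vertex. Give each pool vertex edges to $w$ sinks of its own, where $w$ is chosen in the proof. Finally, for every $\alpha\in\mathbb Z_p^7$, add a copy $D_q^\alpha$ of $D_q$, and identify each of its sources $y$ over $\sigma_i$ with the pool vertex $\iota_i(y)+\alpha_i$.

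The sinks attached to a pool vertex contribute $w$ edges if it is kept and $kw$ edges if it is eliminated. A solution that substantially improves on $kwp$ edges must therefore keep a constant fraction of the pool. The shifts $\alpha$ ensure that any such fraction contains all seven sources of many copies of $H$. If $\varphi$ is unsatisfiable, these copies cost more than was saved.

## 5 Maximum Edge Reduction.

**Theorem 5.1.** *For every fixed $0<\varepsilon<1/5$, it is NP-hard to distinguish, among DAGs $D$ with $m$ edges and depth at most eleven, between*

$$\operatorname{OPT}(D)=m\qquad\text{and}\qquad \operatorname{OPT}(D)\le m^{4/5+\varepsilon}.$$

*Consequently, unless P = NP, Maximum Edge Reduction has no polynomial-time approximation with any finite ratio, even one that depends on the input.*

Unsatisfiability of $\varphi$ does not prevent small savings in $D_q$. To exclude them, we add *lock* vertices, which make it expensive to keep a lock while eliminating one of its neighbors.

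**Construction:** Double the layer numbers of $H$ and subdivide every edge once, placing the new vertices in the odd layers $1,3,\dots,9$. Add a path $g_2\to g_3\to\dots\to g_{10}\to t^*$, with $g_i$ in layer $i$ and the new sink $t^*$ in layer 11. Join each subdividing vertex in layer $i$ to $g_{i+1}$. Call the result $H'$.

The locks are the subdividing vertices and the vertices $g_i$. Label every lock with all fifteen coordinates, and set $\lambda(t^*)=\emptyset$. Let $h$ be the number of paths of $H'$ with at least one edge. As before, $|E(H')|\le h=O(|\varphi|)$.

Lift $H'$ using the group $\Omega_q\times\mathbb Z_h^{13}$, where for a vertex $v$ in layer $i$,

$$\pi_v(f,z_0,\dots,z_{12})=\big(f|_{\lambda(v)},\ z_i,\ z_{i+1}\big).$$

The entries $z_i$ contribute a factor $h^3$ to the size of a pair in consecutive layers, and a factor $h^4$ to the size of a pair further apart. A single bypass that ends or starts at a lock is then at least as expensive as the whole original graph.

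## 6 Conclusion

Assuming P ≠ NP, we have shown that Minimum Edge Count has no constant-factor approximation, that total elimination has the best possible ratio for every fixed number of sources or sinks, and that Maximum Edge Reduction has no finite ratio. The first two statements hold with in- and out-degrees at most two. Bounded degree therefore cannot by itself explain the good heuristic performance observed in [5].

Our bounds in terms of $n$ are not tight. The best exponent lies between $1/4$ and $4/5$ in general, and between $1/4$ and $1/2$ at any fixed depth of at least five. Our results concern vertex elimination only, and we leave open whether they extend to edge elimination.

## A Deferred Proofs

### A.1 Deferred Proofs from Section 2

**Proof of Lemma 2.3.** Build a flow network with source $s$, sink $t$, and two nodes $v^-,v^+$ for each $v\in V$. Its arcs are:

- $v^-\to v^+$ of capacity $\gamma$ and $v^+\to t$ of capacity 1, for every $v\in V$;
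- $s\to v^-$ of infinite capacity, for every $v\in S$;
- $u^+\to v^-$ of infinite capacity, for every $(u,v)\in E$.

Compute an integral maximum flow and a minimum cut with source side $X$. Set

$$R=\{v:v^+\in X\},\qquad C=\{v:v^-\in X,\ v^+\notin X\}.$$

The cut has capacity $\gamma|C|+|R|$. This is at most $n$, the total capacity entering $t$, which proves (1). No infinite arc leaves $X$, which proves (2).

The flow saturates the arc $v^+\to t$ for every $v\in R$. Decomposing it into unit paths gives the paths $A_v$, and the capacities $\gamma$ give (3). ∎

**Proof of Theorem 2.4.** Write $\operatorname{OPT}$ for $\operatorname{OPT}(D)$, and let $K^*$ be an optimal keep set.

*General DAGs.* Apply Lemma 2.3 to $D$ to obtain $C$, $R$ and paths $A_v$. Apply it to the reverse of $D$ to obtain $C'$, $R'$ and paths $B_v$ of $D$ from each $v\in R'$ to $T$. Keep

$$K=S\cup T\cup C\cup C'\cup(R\cap R').$$

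At most $2n^2/\gamma$ pairs of $E_D(K)$ have an end in $C\cup C'$.

Consider any other pair $(u,v)$ and a $K$-path joining it. This path avoids $C\cup C'$. By property (2) and the definition of $K$, we have $u\in R$ and $v\in R'$. Applying property (2) along the path in both directions puts all of its vertices in $R\cap R'\subseteq K$. So the path is a single edge.

Let $y$ be the last vertex of $K^*$ on $A_u$, and let $z$ be the first vertex of $K^*$ on $B_v$. Then $(y,z)\in E_D(K^*)$, and we charge $(u,v)$ to this pair. By property (3), each pair is charged at most $\gamma^2$ times. Hence

$$\operatorname{cost}_D(K)\le 2n^2/\gamma+\gamma^2\operatorname{OPT}.$$

The algorithm tries every $\gamma\le n$ as well as total elimination, and returns the best solution. The value $\gamma=\lceil(n^2/\operatorname{OPT})^{1/3}\rceil$ gives cost at most $6n^{4/3}\operatorname{OPT}^{1/3}$. If $\operatorname{OPT}\ge n^{4/5}$, this is at most $6n^{4/5}\operatorname{OPT}$. Otherwise total elimination has ratio at most $|S|\le\operatorname{OPT}<n^{4/5}$, by (2.1).

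*Depth at most $L$.* We first reduce the number of vertices to $O(\operatorname{OPT})$. Consider a linear program with variables $x_v\in[0,1]$, fixed to 1 on $S\cup T$, and variables $z_{uv}\in[0,x_u]$ for each proper ancestor $u$ of $v$. It minimizes $\sum z_{uv}$ subject to

$$\sum_{u\in\Pi\setminus\{v\}}z_{uv}\ge x_v\qquad\text{for every }v\notin S\text{ and every path }\Pi\text{ from }S\text{ to }v.$$

For fixed $L$ this program has polynomial size. The indicator vectors of $K^*$ and $E_D(K^*)$ are feasible, so its value is at most $\operatorname{OPT}$.

Take an optimal solution, and let $\eta(v)$ be the largest number of edges on a path starting at $v$. Define the keep set $K_1$ and, for $v\in K_1\setminus S$, the sets $Z_v$ by

$$K_1=\{v:x_v\ge L^{-\eta(v)}\},\qquad Z_v=\{u:z_{uv}\ge L^{-\eta(v)-1}\}.$$

A path from $S$ to $v$ has at most $L$ vertices other than $v$, so it meets $Z_v$. Each $u\in Z_v$ has $\eta(u)\ge\eta(v)+1$ and $x_u\ge z_{uv}$, so $Z_v\subseteq K_1$. Since $\eta(v)+1\le L$ for $v\notin S$,

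$$M:=\sum_{v\in K_1\setminus S}|Z_v|\le L^L\operatorname{OPT}.$$

Let $D_1=(K_1,E_D(K_1))$ and $n_1=|K_1|$. Each $Z_v$ is nonempty, so $n_1\le|S|+M=O(\operatorname{OPT})$. Every path of $D_1$ expands to a path of $D$ with the same vertices in $K_1$. Thus $Z_v$ also meets every path of $D_1$ from $S$ to $v$.

Apply Lemma 2.3 to $D_1$ with $\gamma=\lceil n_1/\sqrt M\rceil$, and keep $C\cup R\cup T$. At most $n_1^2/\gamma$ of the resulting edges start in $C$. Every other edge $(u,v)$ has $u\in R$, so by property (2) it is an edge of $D_1$. Then $A_u$ followed by $v$ is a path from $S$ to $v$, and so $A_u$ meets $Z_v$. For each $v$, there are at most $\gamma|Z_v|$ such vertices $u$. The total cost is therefore at most

$$n_1^2/\gamma+\gamma M\le 2n_1\sqrt M+M.$$

Finally, $n_1\le\sqrt{n\,n_1}=O(\sqrt{n\operatorname{OPT}})$, so this cost is $O(\sqrt n\operatorname{OPT})$. ∎

### A.2 Deferred Proofs from Section 3

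**Proof of Lemma 3.1.** We write paths as sequences of vertices.

*(a)* Fix a satisfying assignment. Besides the sources and sinks, keep $F_\ell$ for every false literal $\ell$, and $Y_x$ for every false variable $x$. In each clause $j$, select a true literal $\ell_i$. Keep $\{U_j\}$ if $i=1$, $\{P_j\}$ if $i=2$, and $\{P_j,W_j\}$ if $i=3$.

The $K$-paths that use only the edges created for a variable $x$ of group $i$ are the following.

| Value of $x$ | $K$-path | Weight |
|---|---|---|
| true | $s_iF_{\neg x}$ | $4+3-3$ |
| true | $F_{\neg x}Y_xt_i$ | $3+1$ |
| true | $s_i'F_xY_xt_i$ | $3+1$ |
| false | $s_iF_{\neg x}Y_x$ | $4+2-2$ |
| false | $s_i'F_x$ | $3+3-2$ |
| false | $F_xY_x$ | $3+2-1$ |
| false | $Y_xt_i$ | $2+1$ |

Every other $K$-path starts at $s_0$ or at a clause vertex. Since $P_j$ or $U_j$ is kept, such a path ending at $t_0$ is either $U_jt_0$, of weight $3+4-3$, or $P_jU_jt_0$, of weight $2+4-2$.

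In the remaining paths, both end labels have size at most three. The weight is therefore at most four if the path starts at $s_0$, ends at one of $t_1,t_2,t_3$, or runs from some $P_j$ to some $Y_x$. The vertex $F_\ell$ of the selected literal is eliminated, so only the paths below are left. Here $Y$ denotes the out-neighbor of the preceding vertex.

| Selected literal | Possible $K$-path | Coordinates in every label | Weight |
|---|---|---|---|
| $\ell_1$ | $U_jF_{\ell_1}Y$ | $a_1$ | $3+2-1$ |
| $\ell_2$ or $\ell_3$ | $P_jU_jF_{\ell_1}$ | $a_1$ | $2+3-1$ |
| $\ell_2$ | $P_jW_jF_{\ell_3}$ | $a_3$ | $2+3-1$ |
| $\ell_3$ | $P_jW_j$ | $a_3$ | $2+3-1$ |
| $\ell_3$ | $W_jF_{\ell_2}$ | $a_2,c_2$ | $3+3-2$ |
| $\ell_3$ | $W_jF_{\ell_2}Y$ | $a_2$ | $3+2-1$ |
| $\ell_3$ | $W_jF_{\ell_3}Y$ | $a_3$ | $3+2-1$ |

All weights are at most four.

*(b)* Each of the following paths has span five:

$$s_iF_{\neg x}Y_xt_i,\quad s_i'F_xY_x,\quad U_jF_{\ell_1},\quad W_jF_{\ell_3},\quad P_jW_jF_{\ell_2},\quad s_0P_jU_jt_0.$$

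Suppose that none of them is a $K$-path. Set $x$ to true exactly when $F_{\neg x}\in K$. If $x$ is false, then the first path forces $Y_x\in K$, and the second then forces $F_x\in K$. Hence $F_\ell\in K$ for every false literal $\ell$.

Since $\varphi$ is unsatisfiable, some clause $j$ has three false literals. The third and fourth paths force $U_j,W_j\notin K$. The fifth then forces $P_j\notin K$. Now the sixth is a $K$-path, a contradiction. ∎

**Proof of Lemma 3.2.** Fix vertices $u,v$ of $G$. A $K^\omega$-path from $u$ to $v$ gives a $K$-path from $u^\omega$ to $v^\omega$ in the copy of $G$ indexed by $\omega$. The map $\omega\mapsto(\pi_u(\omega),\pi_v(\omega))$ is a homomorphism, so each of its values has exactly $|\Omega|/\operatorname{size}(u,v)$ preimages. The number of pairs of $E_D(K)$ lying over $(u,v)$ is therefore at least

$$\frac{\operatorname{size}(u,v)}{|\Omega|}\cdot\big|\{\omega:(u,v)\in E_G(K^\omega)\}\big|.$$

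Summing over $(u,v)$ proves the lemma. ∎

**Proof of Lemma 3.3.** Paths of $D_q$ project to paths of $H$, and $D_q$ contains a copy of $H$, so the depth is five. At most $q^4$ vertices lie over each vertex of $H$.

Suppose that $\varphi$ is satisfiable. Take $K$ from Lemma 3.1(a), and keep the set $\widehat K$ of all vertices over $K$. A $\widehat K$-path projects to a $K$-path $\Pi$, say from $u$ to $v$. Its ends are specified by functions $\lambda(u)\to\mathbb F_q$ and $\lambda(v)\to\mathbb F_q$. Adjacent vertices of $D_q$ agree on their common coordinates, so these two functions agree on $\bigcap_{y\in\Pi}\lambda(y)$. Thus $\Pi$ accounts for at most $q^{\operatorname{weight}(\Pi)}\le q^4$ pairs. There are at most $N$ choices of $\Pi$.

If $\varphi$ is unsatisfiable, then by Lemma 3.1(b) every inner sum in Lemma 3.2 contains a term equal to $q^5$. ∎

In the proofs below, $q$ is always the least prime that is at least 17 and meets a stated lower bound. Each bound is polynomial in $|\varphi|$. By Bertrand's postulate so is $q$, and it can be found in polynomial time.

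**Proof of Theorem 3.4.** Take $q\ge(2N)^{1/\varepsilon}$. The number $n$ of vertices of $D_q$ satisfies

$$n^{1/4-\varepsilon}\le(2N)^{1/4}q^{1-4\varepsilon}<q/N.$$

By Lemma 3.3, an algorithm with ratio $n^{1/4-\varepsilon}$ returns a solution of cost less than $q^5$ exactly when $\varphi$ is satisfiable. ∎

**Proof of Lemma 3.5.** By an *out-tree* with $r$ leaves we mean a rooted tree with $O(r)$ vertices and at least one edge, directed away from its root, with all out-degrees at most two. An *in-tree* is the reverse of an out-tree.

For each non-sink $y$ of $D$, create an out-tree rooted at $y$, with one leaf $y_i^+$ for each $i$ such that $y$ lies in the image of $\psi_i$. At $y_i^+$, root a second out-tree with one leaf for each edge of $G$ leaving $\psi_i^{-1}(y)$. For each non-source $y$, build two levels of in-trees in the same way, with first-level leaves $y_i^-$.

The trees built for $y$ form its *gadget*. The vertices of the second-level trees rooted at $y_i^\pm$ are *private to $i$*. For each $i$ and each edge $(u,v)$ of $G$, add an edge from the corresponding leaf of the tree rooted at $\psi_i(u)_i^+$ to the corresponding leaf of the tree rooted at $\psi_i(v)_i^-$. The resulting DAG $D^*$ has the stated size, degrees, sources and sinks.

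*(a)* A path that enters and leaves the gadget of $y$ passes through $y$. Since the embeddings cover $E(D)$, eliminating all new vertices gives exactly $D$. Hence $\operatorname{OPT}(D^*)\le\operatorname{OPT}(D)$.

*(b)* Let $K^*$ be an optimal keep set of $D^*$. Let $J$ be the set of indices $i$ such that $K^*$ contains no vertex private to $i$. Private vertices are internal, so (2.1) gives $|J|\ge Q-\operatorname{OPT}(D^*)$.

Fix $i\in J$. For $v\in V(G)$ and $y=\psi_i(v)$, let $\Pi_i(v)$ be the path from $y_i^-$ through $y$ to $y_i^+$. It starts at $y$ if $y$ is a source, and it ends at $y$ if $y$ is a sink. Let $K_i$ be the set of $v$ for which $\Pi_i(v)$ meets $K^*$. This is a keep set of $G$.

Given a $K_i$-path from $u$ to $v$, join the paths $\Pi_i(\cdot)$ of its vertices using the vertices private to $i$. This yields a $K^*$-path from the last vertex of $K^*$ on $\Pi_i(u)$ to the first vertex of $K^*$ on $\Pi_i(v)$. So $E_{D^*}(K^*)$ contains a pair from the gadget of $\psi_i(u)$ to the gadget of $\psi_i(v)$. Gadgets are disjoint, so distinct pairs $(\psi_i(u),\psi_i(v))$ give distinct pairs of $E_{D^*}(K^*)$. ∎

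**Proof of Theorem 3.7.** Apply Lemma 3.5 to the $q^5$ embeddings $v\mapsto v^f$ of $H$ in $D_q$. The resulting DAG $D^*$ has $n\le cNq^5$ vertices, for an absolute constant $c\ge1$. If $\varphi$ is satisfiable, then $\operatorname{OPT}(D^*)\le Nq^4$.

Suppose that $\varphi$ is unsatisfiable. For each $f\in J$, Lemma 3.1(b) gives a $K_f$-path of span five, and the image $(u^f,v^f)$ of its ends determines $f$. Hence

$$\operatorname{OPT}(D^*)\ge|J|\ge q^5-\operatorname{OPT}(D^*),$$

so $\operatorname{OPT}(D^*)\ge q^5/2$. The two cases differ by a factor of at least $q/(2N)$. For $q\ge(2cN)^{1/\varepsilon}$, we have $n^{1/5-\varepsilon}\le(cN)^{1/5}q^{1-5\varepsilon}<q/(2N)$. ∎

### A.3 Deferred Proofs from Section 4

**Proof of Theorem 4.1.** Let $D$ be the DAG constructed in Section 4, with

$$\delta=\frac{\varepsilon}{3k},\qquad q\ge\frac{7k(k+N+1)}{\delta^8},\qquad w=\Big\lceil\frac{k+Np^7}{\delta}\Big\rceil.$$

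It has polynomial size and exactly $k$ sources. These choices give

$$kwp\ \le\ \frac{k(k+N+1)\,p^8}{\delta}\ \le\ \frac{\delta^7p^8q}{7}.\tag{A.1}$$

Suppose that $\varphi$ is satisfiable. Keep the whole pool and an optimal keep set in each copy $D_q^\alpha$. By Lemma 3.3,

$$\operatorname{OPT}(D)\le kp+wp+p^7\cdot Nq^4=wp+(k+Np^7)p\le(1+\delta)wp.$$

Now suppose that $\varphi$ is unsatisfiable. Let $K$ be any keep set, and let $\rho$ be the fraction of the pool that it contains. We show that $\operatorname{cost}_D(K)\ge(1-\delta)kwp$.

If $\rho\le\delta$, then at least $(1-\delta)p$ pool vertices are eliminated. Each has $w$ sinks of its own that become adjacent to all $k$ sources, which gives the bound.

If $\rho>\delta$, call $(\alpha,f)\in\mathbb Z_p^7\times\Omega_q$ *active* when all seven pool vertices $\iota_i(\sigma_i^f)+\alpha_i$ lie in $K$. For each $f$, exactly $(\rho p)^7$ shifts $\alpha$ make $(\alpha,f)$ active. So there are $\rho^7p^7q^5=\rho^7p^8q$ active choices.

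For an active $(\alpha,f)$, the vertices $v$ of $H$ whose copy $v^f$ in $D_q^\alpha$ is kept form a keep set of $H$. Lemma 3.1(b) gives a path of span five for this keep set, say from $u$ to $v$. Assign to $(\alpha,f)$ the pair $(u^f,v^f)$ of $D_q^\alpha$, which belongs to $E_D(K)$.

Each pair is assigned at most seven times. Its head is not in the pool, so it determines $\alpha$, $v$ and $f|_{\lambda(v)}$. If its tail is not in the pool, then the tail determines $u$ and $f|_{\lambda(u)}$. Otherwise there are at most seven choices $u=\sigma_i$, and each determines $f|_{\lambda(u)}$, because $\alpha$ is known and $\iota_i$ is injective. In both cases the two restrictions determine $f$. Therefore, by (A.1),

$$\operatorname{cost}_D(K)\ge\rho^7p^8q/7\ge kwp.$$

The optima in the two cases differ by a factor of at least $k(1-\delta)/(1+\delta)\ge k(1-2\delta)>k-\varepsilon$. Corollary 3.6 bounds the degrees without changing the sources or the optimum. Reversing all edges proves the statement for sinks. ∎

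### A.4 Deferred Proofs from Section 5

**Proof of Theorem 5.1.** Let $D$ be the lift of $H'$ constructed in Section 5, with $q\ge h^{1/\varepsilon}$. It has polynomial size and depth at most eleven. Every edge of $H'$ advances one layer and has a lock at one or both ends, so it has size $q^5h^3$. Thus

$$m=\sum_{(u,v)\in E(H')}\operatorname{size}(u,v)=|E(H')|\,q^5h^3,\qquad\text{and so}\qquad q^5\le m\le q^5h^4.$$

Suppose that $\varphi$ is satisfiable. Let $K$ consist of $t^*$ and the keep set from Lemma 3.1(a), and keep all vertices of $D$ over $K$. A $K$-path of $H'$ is of one of two kinds.

- It subdivides a $K$-path of $H$. Locks carry every coordinate, so its weight is unchanged and is at most four.
- It runs from a vertex of $H$ to $t^*$. Its weight is at most four because $\lambda(t^*)=\emptyset$.

As in Lemma 3.3, each such path allows at most $q^4$ choices for the polynomial restrictions at its two ends. There are at most $h^4$ choices for the entries $z_i$ at those ends, and there are at most $h$ paths. Hence

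$$\operatorname{OPT}(D)\le h^5q^4\le q^{4+5\varepsilon}\le m^{4/5+\varepsilon}.$$

Now suppose that $\varphi$ is unsatisfiable. By Lemma 3.2, it suffices to show that every keep set $K$ of $H'$ satisfies

$$\sum_{(u,v)\in E_{H'}(K)}\operatorname{size}(u,v)\ge m.$$

Equality holds for $K=V(H')$. For any other $K$, we find a $K$-path with at least two edges and span at least five. Its ends then form a pair of size $q^5h^4\ge m$.

If $K$ contains no lock, then $K\setminus\{t^*\}$ is a keep set of $H$. Subdividing the path from Lemma 3.1(b) gives the required path.

Suppose instead that $K$ contains a lock. In the underlying undirected graph, the locks induce a connected subgraph, and every other vertex is adjacent to a lock. Since $K\ne V(H')$, some kept lock therefore has an eliminated neighbor. Start with the edge between them, and extend it beyond the eliminated neighbor, forwards or backwards as appropriate, until it first reaches $K$. This must happen, because $K$ contains all sources and sinks. The result is a $K$-path with at least two edges and a lock at one end, so its span is at least five.

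Thus $\operatorname{OPT}(D)=m$ when $\varphi$ is unsatisfiable. An algorithm with a finite ratio for Maximum Edge Reduction saves at least one edge whenever this is possible, so it would decide whether $\varphi$ is satisfiable. ∎
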